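\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\mkey}{m_{\mathrm{key}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Attention beyond PCA: extra heads halve the critical rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

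\begin{document}
\maketitle

\begin{abstract}
A softmax attention layer that reconstructs a Gaussian token from a prompt of length $L$ can project the token, as principal component analysis (PCA) does, or copy it by attending to its own position. A single head is known to start copying when its scores reach rank $2\ln L$. We ask whether more heads can replace rank, and show that they lower this threshold by a factor of exactly two.

If every head has rank at most $(1-\eps)\ln L$, then up to $L^{c}$ heads, with arbitrary score matrices and polynomially bounded values, reconstruct no better than PCA with as many components as their scores use directions. At rank $(1+\eps)\ln L$, a layer with $\mathcal O(\ln^2L)$ heads recovers the whole token with high probability. Both results are uniform in the dimension and in the covariance.

The construction emulates a complex-valued head by analytic continuation. The matching lower bound rests on a dimension-free Harnack inequality for exponential sums whose frequencies lie in a union of low-dimensional subspaces.
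\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} divide each attention layer into heads whose score matrices have low rank. This rank restricts the attention patterns of a head \citep{bhojanapalli,sanford}, and in language models of a given size, fewer and wider heads retrieve better from long contexts \citep{tokui}. It is therefore natural to ask how far the number of heads can compensate for their rank.

Gaussian prompts provide a setting in which such questions have exact answers. On an infinite Gaussian prompt a softmax head is a linear map, and the convergence to this limit has been quantified by \citet{boursier}, \citet{bohbot} and, with sharp exponents in fixed dimension, \citet{yang}. Using this limit, \citet{pca} showed that a rank-one head trained to reconstruct its input performs PCA. In their objective, the token to be reconstructed belongs to the prompt, and the value matrix is the identity. Only the scores have low rank. A layer could thus beat every low-dimensional projection by placing all its weight on the query token. For a single head of rank $r$, the analysis of associative memories by \citet{lucibello} locates the onset of this behavior at $r=2\ln L$.

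In this paper, we determine when PCA stops being optimal for a layer with many heads. The values may now have opposite signs, so that weights placed on other tokens can cancel, even when every head nearly ignores the query token. The closest multi-head lower bounds are those of \citet{amsel}, for nearest-neighbor search among two tokens. They treat a head as an arbitrary function of low-rank keys. Such a head copies already at rank one, by testing keys for equality, so a lower bound for our problem must use the exponential form of the softmax. We know of no earlier result that identifies the critical rank for several heads.

\paragraph{Contributions.}
The tokens are i.i.d.\ $\mathcal N(0,\Sigma)$, and none of our constants depends on $\Sigma$ or on the dimension.
\begin{itemize}
\item[-] \textbf{PCA is optimal below rank $\ln L$.} This holds for up to a small power of $L$ heads, with arbitrary score matrices and polynomially bounded values. It also holds for any nonlinear decoder that reads the heads with polynomial precision.
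\item[-] \textbf{Copying is possible above rank $\ln L$.} We give an explicit layer with $\mathcal O(\ln^2L)$ heads that copies with high probability. For heads of rank $r$, the longest prompt that allows copying thus grows from about $e^{r/2}$ to about $e^{r}$.
\item[-] \textbf{An inequality for exponential sums.} Under polynomial bounds on its parameters, a combination of exponentials drawn from fixed $r$-dimensional subspaces cannot isolate a typical Gaussian point within a set of measure much less than $e^{-r}$. The frequencies may depend on the point, and the subspaces may span far more than $2r$ dimensions.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:main} defines the model and states the two sides of the threshold. Section~\ref{sec:weights} gives the results on attention weights behind the lower bound. Section~\ref{sec:open} lists what is left open. Proofs and technical lemmas are in the appendices.

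\section{Reconstruction by a multi-head softmax layer}\label{sec:main}

\subsection{Low-rank heads: model and risk functions}

\paragraph{Setting.}
The prompt $\mathbb X=(X_1,\dots,X_L)$ consists of independent $\mathcal N(0,\Sigma)$ vectors in $\R^d$. The matrix $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$ and orthonormal eigenvectors $u_1,\dots,u_d$. A layer with $H$ heads has score matrices $A_h$ and value matrices $V_h$ in $\R^{d\times d}$. By symmetry we only consider its first output,
\begin{equation}\label{layer}
T(\mathbb X)_1=\sum_{h=1}^HV_h\sum_{k=1}^L\pi^h_kX_k,
\qquad
\pi^h_k=\frac{\exp(X_k^\top A_hX_1)}{\sum_{l=1}^L\exp(X_l^\top A_hX_1)}.
\end{equation}
The model of \citet{pca} is the case $H=1$, $A_1=\lambda\mu\mu^\top$, $V_1=I_d$. As there, the values may have full rank and there is no skip connection. The \emph{rank}, the \emph{key dimension} and the \emph{score dimension} of the layer are
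\[
r=\max_h\rank A_h,\qquad
\mkey=\dim\sum_h\range A_h,\qquad
m=\dim\sum_h\big(\range A_h+\range A_h^\top\big).
\]
Thus $m\le2Hr$ counts the directions on which the scores depend. The reconstruction error, the risk and the truncated risk are
\[
\Err=\|X_1-T(\mathbb X)_1\|^2,\qquad
\Risk=\E[\Err],\qquad
\overline\Risk=\E\big[\min\{\Err,\ (\ln L)\tr\Sigma\}\big].
\]

\paragraph{The PCA benchmark.}
PCA with $m$ components has error $\Err_m=\sum_{j>m}\ip{u_j}{X_1}^2$ and risk $\Risk_m=\sum_{j>m}\sigma_j$. Placing the trained heads of \citet{pca} side by side attains this risk. The next lemma is their finite-prompt estimate applied to each coordinate; we include a short proof.

\begin{lemma}[Rank-one heads attain PCA]\label{lem:pca}
For $m\le d$, the layer with $A_j=u_ju_j^\top/\sigma_j$ and $V_j=u_ju_j^\top$, $1\le j\le m$, has risk $\Risk_m+\omega_L\sum_{j\le m}\sigma_j$, where $\omega_L=\mathcal O(L^{-1/16}\ln L)$ depends only on $L$.
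\end{lemma}

Our lower bound compares the whole law of the error with that of PCA.

\begin{definition}[Domination by PCA]\label{def:dom}
Let $\delta\in(0,1)$. A reconstruction $\widehat X$ of $X_1$ is \emph{$\delta$-dominated by PCA with $m$ components} if
\[
\Prob\big(\|X_1-\widehat X\|^2\le t\big)\le\Prob\big((1-\delta)\Err_m\le t\big)+\delta\qquad\text{for all }t\ge0.
\]
\end{definition}

Integrating the tails, and using $\min\{x,y\}\ge x-x^2/y$ and $\E[\Err_m^2]\le3\Risk_m^2$, domination gives for every $M>0$
\begin{equation}\label{domrisk}
\E\big[\min\{\|X_1-\widehat X\|^2,\ M\Risk_m\}\big]\ge(1-\delta-3/M-\delta M)\,\Risk_m.
\end{equation}
With $M=\delta^{-1/2}$, the risk of $\widehat X$ is at least $(1-5\sqrt\delta)\Risk_m$.

\subsection{Optimality of PCA below the threshold}

\begin{proposition}[Low-rank heads cannot beat PCA]\label{prop:lower}
Let $\eps\in(0,1)$ and $K\ge1$. There are $c>0$ and $L_0$, depending only on $\eps$ and $K$, such that the following holds for $L\ge L_0$. Consider a layer with $H\le L^c$ heads and score dimension $m$, such that
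\begin{equation}\label{hyp}
r\le(1-\eps)\ln L\qquad\text{or}\qquad\mkey\le2(1-\eps)\ln L.
\end{equation}
Then each of the following is $L^{-c}$-dominated by PCA with $m$ components:
\begin{enumerate}
\item the output $T(\mathbb X)_1$, provided that $\max_h\|V_h\|_{\mathrm{op}}\le L^K$;
\item any measurable function of the noisy head outputs $\sum_k\pi^h_kX_k+L^{-K}\Sigma^{1/2}\xi_h$, $1\le h\le H$, where the $\xi_h\sim\mathcal N(0,I_d)$ are independent of each other and of $\mathbb X$.
\end{enumerate}
In particular, in the first case $\Risk\ge(1-5L^{-c/2})\sum_{j>m}\sigma_j$.
\end{proposition}

The first alternative in \eqref{hyp} is the main one. It allows the keys to span a power of $L$ dimensions, far more than one head needs in order to copy. The second alternative is much easier, and covers heads that share their keys. Neither restricts the norms of the score matrices.

\subsection{Copying above the threshold}

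\begin{proposition}[Copying at rank $\ln L$]\label{prop:upper}
Let $\eps>0$. There are $c,C>0$ and $L_0$, depending only on $\eps$, such that for all $L\ge L_0$ and all $\Sigma$, some layer with
\[
r\le\lceil(1+\eps)\ln L\rceil,\qquad
m\le2\lceil(1+\eps)\ln L\rceil,\qquad
H\le C\ln^2L,\qquad
\max_h\|V_h\|_{\mathrm{op}}\le L^C
\]
satisfies $\Prob(\Err\le L^{-c}\tr\Sigma)\ge1-L^{-c}$.
\end{proposition}

By Proposition~\ref{prop:lower}, this layer is asymptotically optimal both in its rank and in its key dimension. To describe it, let $a_k,b_k\in\R^r$ be two disjoint blocks of whitened coordinates of $X_k$, and consider the scores
\begin{equation}\label{scores}
s_k(\beta,t)=\frac\beta2\,(a_1-tb_1)\cdot(a_k+tb_k).
\end{equation}
For real $t$, they define an ordinary head of rank $r$. At $t=\ii$ they become a Hermitian product on $\mathbb C^r$, which compares $2r$ real coordinates. We show that the softmax vector is holomorphic in $t$ slightly beyond the unit disk, so its value at $\ii$ can be extrapolated from $\mathcal O(\ln L)$ real values of $t$. A second extrapolation, in $\beta$, sets the weight of the query token to one.

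The two propositions combine into a sharp threshold.

\begin{corollary}[The critical rank]\label{cor:threshold}
Let $r\ge1$, $m$ and $H$ depend on $L$, with $r/\ln L\to\varrho$, $3\ln L\le m\le H$ and $\ln^3L\le H\le L^{o(1)}$. Fix $K\ge1$. Let $\overline\Risk^\star$ be the infimum of $\overline\Risk$ over layers with rank at most $r$, score dimension at most $m$, at most $H$ heads and $\max_h\|V_h\|_{\mathrm{op}}\le L^K$. As $L\to\infty$, uniformly in $d$ and $\Sigma$,
\[
\overline\Risk^\star=
\begin{cases}
\sum_{j>m}\sigma_j+o(\tr\Sigma)&\text{if }\varrho<1,\\[2pt]
o(\tr\Sigma)&\text{if }\varrho>1\text{ and }K\ge K_0(\varrho),
\end{cases}
\]
where $K_0(\varrho)$ depends only on $\varrho$.
\end{corollary}

For instance, if $\Sigma=I_d$ and $d/m\to\infty$, the limit of $\overline\Risk^\star/d$ drops from one to zero at $\varrho=1$.

\subsection{Connection of the threshold to associative memories}

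A softmax head performs one update of a modern Hopfield network \citep{ramsauer}. For Gaussian patterns in $\R^r$, \citet{lucibello} find that a typical pattern is retrieved from about $e^{r/2}$ stored ones, and that no temperature does better. Their calculation is based on the random energy model. The normalizer of \eqref{scores} at complex $t$ is a random energy model at complex temperature, and our construction works in the zero-free phase described by \citet{derrida} and \citet{kabluchko}. In these terms, signed combinations of heads square the capacity available at a given rank, and $L^{o(1)}$ heads with polynomial values cannot raise its exponent further.

\section{Signed mixtures of attention weights}\label{sec:weights}

Let $Z_k=\Sigma^{-1/2}X_k$ and $E_h=\Sigma^{1/2}\range A_h$. The weights in \eqref{layer} are
\[
\pi^h_k=\frac{e^{\ip{q_h}{Z_k}}}{S_h},\qquad
q_h=\Sigma^{1/2}A_h\Sigma^{1/2}Z_1\in E_h,\qquad
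S_h=\sum_{l=1}^Le^{\ip{q_h}{Z_l}}.
\]
To recover a coordinate of $X_1$ that the scores do not see, some linear combination of the vectors $\pi^h$ must be close to the first basis vector $e_1\in\R^L$. The next result excludes this.

\begin{proposition}[The query token cannot be isolated]\label{prop:weights}
Let $\eps\in(0,1)$ and $K\ge1$. There are $c>0$ and $L_0$, depending only on $\eps$ and $K$, with the following property. If $L\ge L_0$, $H\le L^c$ and \eqref{hyp} holds, then with probability at least $1-L^{-c}$, for all $\alpha\in\R^H$, the vector $W=\sum_h\alpha_h\pi^h$ satisfies
\begin{equation}\label{noiso}
W_1^2\le L^{-c}\Big(\sum_{k\ge2}W_k^2+L^{-2K}\|\alpha\|^2\Big).
\end{equation}
\end{proposition}

The entries of $W$ are the values at the tokens of a sum of $H$ exponentials. The difficulty is that its frequencies depend on $Z_1$ and may all point toward it. We therefore prove a bound that is uniform over the frequencies. Below, $G\sim\mathcal N(0,I_d)$ has law $\gamma$, and an \emph{$H$-sum} is a function $w(x)=\sum_{h=1}^H\alpha_he^{\ip{q_h}x}$ with $\alpha_h\in\R$ and $q_h\in\R^d$.

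\begin{proposition}[Exponential sums at a Gaussian point]\label{prop:sums}
Let $\eps\in(0,1)$ and $K\ge1$. There are $c>0$ and $n_0$, depending only on $\eps$ and $K$, with the following property. Let $n\ge n_0$, $1\le r\le n$ and $H\le e^{cn}$, and let $E_1,\dots,E_H\subset\R^d$ be subspaces of dimension at most $r$. There is a set $\Omega$ with $\gamma(\Omega)\ge1-e^{-cn}$ such that
\[
\E\big[\min\{w(G)^2,1\}\big]\ge e^{-r-\eps n}
\]
for every $z\in\Omega$ and every $H$-sum $w$ with $w(z)=1$, $q_h\in E_h$, $\|q_h\|^2\le Kn$ and $\|\alpha\|_1\le e^{Kn}$.
\end{proposition}

For a single exponential, the corresponding exponent is $r/2$. The factor two enters because we work with the nonnegative function $w^2$, whose frequencies lie in the spaces $E_h+E_{h'}$ of dimension at most $2r$. For such functions we prove a parabolic Harnack inequality (Lemma~\ref{lem:harnack}), in the spirit of \citet{liyau}. In it, a typical point $z$ behaves as if its squared norm were $2r$, although it is about $d$.

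\begin{remark}[Large values are necessary]
Suppose that $r\le2(1-\eps)\ln L$ and $H\le L^{o(1)}$. Proposition~\ref{prop:weights}, applied to each head separately, gives $\max_h(\pi^h_1)^2\le2L^{-c}$ with high probability. The matrix $\sum_h\pi^h_1V_h$ applied to the query token therefore tends to zero, unless the values grow like a power of $L$, as they do in Proposition~\ref{prop:upper}.
\end{remark}

\section{Toward trained layers}\label{sec:open}

Our results are asymptotic, and concern what a layer can represent. We make no claim that gradient flow finds the layer of Proposition~\ref{prop:upper}. Three further questions remain open.

First, Proposition~\ref{prop:lower} bounds the untruncated risk $\Risk$, but Proposition~\ref{prop:upper} does not: on rare prompts the cancellations fail and the error may be large. We do not know whether $\Risk$ can be made small at ranks between $\ln L$ and $2\ln L$. Second, the score matrices in \eqref{scores} are not symmetric. The lower bound covers positive semidefinite score matrices, but we do not know whether they attain it. Third, our lower bound leaves out values of superpolynomial size, and numbers of heads beyond a small power of $L$.

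\appendix
\section*{Appendix}

Appendix~\ref{sec:proofs} proves the statements of the main text in their order of appearance. Appendix~\ref{sec:tech} contains the lemmas they rely on, and does not depend on Appendix~\ref{sec:proofs}. We write $n=\ln L$, except in Proposition~\ref{prop:sums}, where $n$ is a free parameter. The orthogonal projection onto a subspace $E$ is $\Pi_E$. For $g\ge0$, $\tau\ge0$ and $p>0$, we set
\[
P_\tau g(a)=\E[g(a+\sqrt\tau\,G)],\qquad M_{p,\tau}g=\big(P_\tau(g^p)\big)^{1/p},\qquad B=4H^2.
\]

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:pca}}

\begin{proof}
The errors along different eigenvectors are orthogonal. The formula therefore holds with $\omega_L=\E[\Delta^2]$, where $g_1,\dots,g_L$ are independent standard normal variables and
\[
\Delta=\frac{\sum_{k\ge2}\phi_k\,(g_k-g_1)}{\sum_{k\ge1}\phi_k},\qquad\phi_k=e^{g_1g_k-g_1^2/2}.
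\]
Given $g_1$ and for $k\ge2$, the variable $\phi_k$ has mean $1$ and second moment $e^{g_1^2}$, while $\phi_k(g_k-g_1)$ has mean $0$ and second moment $(1+g_1^2)e^{g_1^2}$. If $g_1^2\le n/4$, Chebyshev's inequality gives $|\Delta|\le L^{-1/4}$ outside an event of conditional probability $\mathcal O(nL^{-1/4})$. Moreover $\Prob(g_1^2>n/4)\le2L^{-1/8}$. Since $|\Delta|\le2\max_k|g_k|$, we have $\E[\Delta^4]=\mathcal O(n^2)$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
There is nothing to prove if $m=d$. Otherwise, let
\[
E=\Sigma^{1/2}\sum_h(\range A_h+\range A_h^\top),\qquad
Y_k=\Pi_{E^\perp}Z_k,\qquad
\Sigma_\perp=\Sigma^{1/2}\Pi_{E^\perp}\Sigma^{1/2},
\]
and $Q=\|\Sigma^{1/2}Y_1\|^2$. Since $\Sigma-\Sigma_\perp$ has rank $m$, Weyl's inequality shows that the $j$-th largest eigenvalue of $\Sigma_\perp$ is at least $\sigma_{j+m}$. Hence $Q$ is stochastically larger than $\Err_m$, and it suffices to prove domination with $Q$ in place of $\Err_m$.

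\paragraph{Noisy outputs.}
Let $\mathcal F$ be generated by all the $\Pi_EZ_k$ and $\Pi_E\xi_h$. The weights $\pi^h_k$ are $\mathcal F$-measurable. Let $\mathcal G$ be generated by $\mathcal F$ and the vectors
\[
O_h=\sum_k\pi^h_kY_k+L^{-K}\Pi_{E^\perp}\xi_h,\qquad1\le h\le H.
\]
Given $\mathcal F$, the coordinates of $(Y_1,O_1,\dots,O_H)$ along an orthonormal basis of $E^\perp$ are i.i.d.\ centered Gaussian vectors. By Gaussian regression, the law of $Y_1$ given $\mathcal G$ is Gaussian with covariance $(1-\ell)\Pi_{E^\perp}$, where
\[
\ell=\max_{\alpha\ne0}\frac{W_1^2}{\sum_{k\ge1}W_k^2+L^{-2K}\|\alpha\|^2},\qquad W=\sum_h\alpha_h\pi^h.
\]
Proposition~\ref{prop:weights} gives $\Prob(\ell>L^{-c})\le L^{-c}$. If $\widehat X$ is $\mathcal G$-measurable, then given $\mathcal G$ the vector $X_1-\widehat X$ is Gaussian with covariance $(1-\ell)\Sigma_\perp$. Translating a centered Gaussian vector cannot increase its probability of lying in a centered ball \citep{anderson}. Therefore
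\begin{equation}\label{anderson}
\Prob\big(\|X_1-\widehat X\|^2\le t\big)\le\Prob\big((1-L^{-c})Q\le t\big)+L^{-c}.
\end{equation}
The noisy head outputs are $\mathcal G$-measurable, so this proves the second assertion.

\paragraph{Bounded values.}
Use the preceding step with $K+2$ in place of $K$, and take $c\le1$. The vector $\widehat X=T(\mathbb X)_1+\Delta$, with $\Delta=L^{-K-2}\sum_hV_h\Sigma^{1/2}\Pi_{E^\perp}\xi_h$, is $\mathcal G$-measurable. Put $\nu=\tr\Sigma_\perp=\E[Q]$. Then $\E\|\Delta\|^2\le L^{-3}\nu$, so $\|\Delta\|\le\sqrt\nu/L$ outside an event of probability $1/L$. By \eqref{anderson},
\[
\Prob(\Err\le t)\le\Prob\Big(\sqrt{(1-L^{-c})Q}\le\sqrt t+\sqrt\nu/L\Big)+L^{-c}+L^{-1}.
\]
Since $Q$ is a nonnegative combination of independent $\chi^2_1$ variables,
\[
\Prob(Q\le\nu/L)\le e^{1/2}\,\E\big[e^{-LQ/(2\nu)}\big]\le e^{1/2}(1+L)^{-1/2}.
\]
When $Q>\nu/L$ we have $\sqrt\nu/L\le\sqrt{Q/L}$. Thus
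\[
\Prob(\Err\le t)\le\Prob\Big(\big(\sqrt{1-L^{-c}}-L^{-1/2}\big)^2Q\le t\Big)+L^{-c}+3L^{-1/2},
\]
which is the first assertion after decreasing $c$. The bound on $\Risk$ follows from \eqref{domrisk}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
We may assume $\eps\le1/20$. Put $r=\lceil(1+\eps)n\rceil$. If $d\le2r$, Lemma~\ref{lem:pca} with $m=d$ and Markov's inequality suffice. Otherwise, let $y_k=(a_k,b_k)\in\R^{2r}$ have coordinates $\ip{u_j}{X_k}/\sqrt{\sigma_j}$, $j\le2r$. These are independent standard Gaussian vectors.

We shall choose $\kappa\in(0,1/3)$ and $\eta\in(0,\eps/32]$ small in terms of $\eps$, and then $L$ large. Set
\[
J=\lceil10\eta n\rceil,\qquad\beta_j=1-3\eps+j\eps/J,\quad0\le j\le J.
\]
Each $\beta=\beta_j$ satisfies
\begin{equation}\label{beta}
\beta r\le(1-\eps)n+1,\qquad(2\beta-\beta^2)r\ge(1-9\eps^2)(1+\eps)n\ge(1+\eps/2)n.
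\end{equation}
By Bernstein's inequality, outside an event of probability $L^{-c}$, the three numbers $\|a_1\|^2-r$, $\|b_1\|^2-r$ and $a_1\cdot b_1$ are at most $\eta n$ in absolute value. Until the last paragraph we condition on such a $y_1$.

\paragraph{A zero-free disk.}
For complex vectors, the dot denotes the bilinear product and $\|\cdot\|$ the Hermitian norm. The scores \eqref{scores} are $q\cdot y_k$, with $q=\frac\beta2\big(a_1-tb_1,\ t(a_1-tb_1)\big)$. Define the entire functions of $t$
\[
\phi_k=\exp(q\cdot y_k-q\cdot q/2),\qquad S=\frac1L\sum_{k=1}^L\phi_k.
\]
For real $t$, the attention weights are $\pi(\beta,t)=\phi/(LS)$, and we keep this notation for complex $t$. For $k\ge2$ we have $\E[\phi_k]=1$ and $\E|\phi_k|^2=e^{\|q\|^2}$. For $|t|\le2$, with absolute implied constants,
\[
\|q\|^2=\frac{\beta^2r}4(1+|t|^2)^2+\mathcal O(\eta n),\qquad
\ln|\phi_1|=r\re\Big[\frac\beta2(1-t^2)-\frac{\beta^2}8(1+t^2)^2\Big]+\mathcal O(\eta n).
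\]
If $|t|=1$ and $x=\re(t^2)$, the real part of the bracket is $\beta-(1+x)(\beta/2+\beta^2x/4)\le\beta$. By the maximum principle, this bound holds on the unit disk. By \eqref{beta}, for $\kappa$ and $\eta$ small enough,
\[
e^{\|q\|^2}\le L^{1-\eps/2}\quad\text{and}\quad|\phi_1|\le L^{1-\eps/2}\qquad\text{whenever }|t|\le1+3\kappa.
\]
For such $t$, both $\E|S-1|$ and $\E\|\phi/L\|$ are at most $3L^{-\eps/4}$. Apply Cauchy's formula on the circle $|t|=1+3\kappa$, then Markov's inequality and a union bound over $j$. Outside an event of probability $\mathcal O_\eps(nL^{-\eps/8})$, for every $\beta=\beta_j$,
\begin{equation}\label{zerofree}
|S-1|\le L^{-\eps/8}\quad\text{and}\quad\|\phi/L\|\le L^{-\eps/8}\qquad\text{for all }|t|\le1+2\kappa.
\end{equation}
In particular, $\pi(\beta,\cdot)$ is holomorphic near this closed disk and has norm at most $1$ on it.

\paragraph{The complex head.}
Let $v=\|y_1\|^2/2-r$, so that $|v|\le\eta n$. At $t=\ii$ we have $q\cdot q=0$, $\phi_1=e^{\beta(r+v)}$ and $\|q\|^2=\beta^2(r+v)$. By \eqref{beta},
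\[
\E\sum_{k\ge2}|e^{-\beta r}\phi_k|^2\le L\,e^{-(2\beta-\beta^2)r+\eta n}\le L^{\eta-\eps/2}.
\]
Outside a further event of probability $\mathcal O(nL^{-\eps/8})$, this sum is at most $L^{-\eps/4}$ for every $\beta_j$. Together with \eqref{zerofree}, this gives
\begin{equation}\label{complexhead}
\big\|Le^{-\beta_jr}\pi(\beta_j,\ii)-e^{\beta_jv}e_1\big\|\le4L^{\eta-\eps/8},\qquad0\le j\le J.
\end{equation}

\paragraph{Two extrapolations.}
Consider $N+1$ equally spaced nodes spanning an interval of length $\ell$, all within distance $D$ of a complex number $x$. The absolute values at $x$ of their Lagrange basis polynomials sum to at most
\begin{equation}\label{lagrange}
\sum_{j=0}^N\frac{(DN/\ell)^N}{j!\,(N-j)!}\le(2eD/\ell)^N.
\end{equation}

First take the nodes $t_l=l\kappa/(2I)$, $0\le l\le I$, and let $\theta_l$ be the values of the basis polynomials at $\ii$. Hermite's remainder formula gives
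\[
\pi(\beta_j,\ii)-\sum_l\theta_l\,\pi(\beta_j,t_l)
=\frac1{2\pi\ii}\oint_{|\zeta|=1+2\kappa}\frac{\pi(\beta_j,\zeta)}{\zeta-\ii}\prod_{l=0}^I\frac{\ii-t_l}{\zeta-t_l}\,d\zeta.
\]
Its norm is at most $\frac{1+2\kappa}{2\kappa}\big(\frac{2+\kappa}{2+3\kappa}\big)^{I+1}$, which is at most $L^{-2}$ for some $I=\mathcal O_\eps(n)$. By \eqref{lagrange}, $\sum_l|\theta_l|\le(8e/\kappa)^I=L^{\mathcal O_\eps(1)}$.

Next take the nodes $\beta_j$, and let $\lambda_j$ be the values of the basis polynomials at $0$. For $\eta$ small enough, \eqref{lagrange} gives $\sum_j|\lambda_j|\le(2e/\eps)^J\le L^{\eps/32}$. The interpolation remainder for $\beta\mapsto e^{\beta v}$ on $[0,1]$ gives
\[
\Big|1-\sum_j\lambda_je^{\beta_jv}\Big|\le\frac{e^{|v|}|v|^{J+1}}{(J+1)!}\le L^\eta(e/10)^{10\eta n}\le L^{-\eta}.
\]

Define $\alpha_{jl}=\lambda_jLe^{-\beta_jr}\re\theta_l$. These coefficients are real, deterministic and of size $L^{\mathcal O_\eps(1)}$. The vectors $\pi(\beta_j,t_l)$ are real. Taking real parts in the estimates above and in \eqref{complexhead}, the vector $W=\sum_{j,l}\alpha_{jl}\pi(\beta_j,t_l)$ satisfies
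\begin{equation}\label{copy}
\|W-e_1\|\le L^{-\eta}+L^{\eps/32}\big(L^{-1}+4L^{\eta-\eps/8}\big)\le2L^{-\eta}.
\end{equation}

\paragraph{The layer.}
Let $\Pi=\sum_{j>2r}u_ju_j^\top$. For each pair $(j,l)$, use a head with scores $s_k(\beta_j,t_l)$ and value matrix $\alpha_{jl}\Pi$. Add the $2r$ heads of Lemma~\ref{lem:pca}. This layer has rank $r$, score dimension $2r$ and $\mathcal O_\eps(n^2)$ heads. Its squared error along $u_1,\dots,u_{2r}$ has mean at most $\omega_L\tr\Sigma$. The remaining error is $\Pi X_1-\sum_kW_k\Pi X_k$. The $\Pi X_k$ are independent of $y_1,\dots,y_L$, so given these vectors, its squared norm has mean $\|W-e_1\|^2\Risk_{2r}$. The result follows from \eqref{copy} and Markov's inequality.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}

\begin{proof}
Let $\varrho<1$. For large $L$, Proposition~\ref{prop:lower} shows that every admissible layer is $L^{-c}$-dominated by PCA with $m$ components. Taking $M=\ln L$ in \eqref{domrisk} gives $\overline\Risk^\star\ge(1-o(1))\Risk_m$. Lemma~\ref{lem:pca}, with $\min\{m,d\}$ heads, gives the matching upper bound.

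If $\varrho>1$, apply Proposition~\ref{prop:upper} with a fixed $\eps<\min\{\varrho-1,1/20\}$. Its layer is admissible for $K\ge C$ and large $L$, and has $\overline\Risk\le L^{-c}(1+\ln L)\tr\Sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}

\begin{proof}
We take $c\le\eps/10$ small and $L$ large. A vector $\alpha$ violating \eqref{noiso} can be rescaled so that
\begin{equation}\label{violator}
W_1=1,\qquad\sum_{k\ge2}W_k^2\le L^c,\qquad\|\alpha\|_1\le\sqrt H\,\|\alpha\|\le L^{K+1}.
\end{equation}
We show that, with high probability, no such vector exists.

\paragraph{Case $r\le(1-\eps)n$.}
Put $\rho_1=\sqrt{(2-\eps/2)n}$ and $\rho_2=\sqrt{(2-\eps/4)n}$, so that $\rho_2-\rho_1\ge\eps\sqrt n/12$. Let $K'=(12(K+2)/\eps)^2$. Let $c'$ and $\Omega$ be given by Proposition~\ref{prop:sums} with parameters $\eps/2$ and $K'$, for the subspaces $E_h$. The set
\[
D=\{x:\ip{q_h}x\le\rho_1\|q_h\|\text{ for all }h\}
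\]
depends only on $Z_1$, and $\gamma(D^c)\le HL^{-1+\eps/4}$. Consider the following events.
\begin{enumerate}
\item $Z_1\in\Omega$, and $\|\Pi_{E_h}Z_1\|\le\rho_1$ for all $h$, so that $Z_1\in D$. By Gaussian concentration, this fails with probability at most $L^{-c'}+He^{-(\rho_1-\sqrt n)^2/2}\le L^{-c'}+HL^{-1/40}$.
\item $S_h\ge e^{\rho_2\|q_h\|}$ for all $h$. Given $Z_1$, this fails with probability at most $H\Phi(\rho_2)^{L-1}\le H\exp(-L^{\eps/9})$, where $\Phi$ is the standard normal distribution function.
\item The conclusion of Lemma~\ref{lem:vc} holds for the sample $Z_2,\dots,Z_L$, the set $D$ and the span of the functions $e^{\ip{q_h}\cdot}$. Given $Z_1$, this fails with probability at most $1/(L-1)$.
\end{enumerate}
For $c$ small, all three hold with probability at least $1-L^{-c}$. Assume that they do, and that \eqref{violator} holds.

If $\|q_h\|^2>K'n$ and $Z_k\in D$, then $\pi^h_k\le e^{-(\rho_2-\rho_1)\|q_h\|}\le L^{-K-2}$. Hence the function
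\[
w_0(x)=\sum_{h:\ \|q_h\|^2\le K'n}\frac{\alpha_h}{S_h}e^{\ip{q_h}x}
\]
satisfies $|w_0(Z_k)-W_k|\le1/L$ whenever $Z_k\in D$. In particular $w_0(Z_1)\ge1/2$, and $w=w_0/w_0(Z_1)$ satisfies
\begin{equation}\label{smallsum}
\sum_{k\ge2,\ Z_k\in D}w(Z_k)^2\le16L^c.
\end{equation}
Since $S_h\ge1$, the coefficients of $w$ have $\ell^1$ norm at most $2L^{K+1}\le e^{K'n}$. Assign coefficient and frequency zero to the omitted heads. Proposition~\ref{prop:sums} then applies at $z=Z_1$ and gives
\begin{equation}\label{mass}
\int\min\{w^2,1\}\,d\gamma\ge L^{-1+\eps/2}.
\end{equation}
By the third event, the left side of \eqref{smallsum} is at least
\[
\frac{L-1}2\big(L^{-1+\eps/2}-HL^{-1+\eps/4}\big)-24Hn\ge\frac13L^{\eps/2},
\]
which is a contradiction.

\paragraph{Case $\mkey\le2(1-\eps)n$.}
Let $z$ be the projection of $Z_1$ onto $\sum_hE_h$. By Gaussian concentration, $\|z\|^2\le(2-3\eps/2)n$ with probability at least $1-L^{-\eps^2/64}$. Take $D=\R^d$ and $w=\sum_h\alpha_hS_h^{-1}e^{\ip{q_h}\cdot}$. Then $w(z)=w(Z_1)=1$, and \eqref{smallsum} holds.

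Let $\xi$ be a centered Gaussian vector with variance $1/n$ along $z$ (along any direction if $z=0$) and identity covariance on the orthogonal complement. For fixed $z$, the density of $z+\xi$ with respect to $\gamma$ is at most
\[
\sqrt n\,\exp\Big(\frac{n\|z\|^2}{2(n-1)}\Big)\le e^2\sqrt n\,L^{1-3\eps/4}.
\]
Lemma~\ref{lem:mean}, with $\Psi(x)=\min\{x,1\}$, gives $1\le Be^2\sqrt n\,L^{1-3\eps/4}\int\min\{w^2,1\}\,d\gamma$. This implies \eqref{mass}, and the third event yields the same contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sums}}

\begin{proof}
Let $f=w^2$. Iterating Lemma~\ref{lem:harnack} with $p=1$ would bound $\E[f(G)]$ from below, but this mean might come from a set of tiny measure. We therefore iterate the lemma on a function of $f$ that grows slowly above $1$.

\paragraph{Parameters.}
Set $\eta=\eps/20$, $p_0=\eta/(28K)$ and $\kappa=4/p_0$. We choose an integer $N$ large in terms of $\eps$ and $K$, then $c$ small, then $n_0$ large. Put $b=N^{-2/3}$. Let $\Omega$ be given by Lemma~\ref{lem:harnack} with $\delta=e^{-cn}$. Since $B\le4e^{2cn}$ and $r\le n$, for all $z\in\Omega$, $a\in\R^d$ and $p\in(0,1]$,
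\begin{equation}\label{step}
f(a+z/N)^p\le\frac{\Gamma}3\,P_{(1-\eta)/N}(f^p)(a),\qquad\Gamma=e^{(r+12\eta n)/N}\le e^{2n/N}.
\end{equation}
By Minkowski's inequality and the bounds on $w$,
\begin{equation}\label{growth}
P_\tau f(0)\le\Big(\sum_h|\alpha_h|e^{\tau\|q_h\|^2}\Big)^2\le e^{2Kn(1+\tau)}.
\end{equation}

\paragraph{A soft truncation.}
Define $\psi$ by $\psi(y)=y$ for $y\le0$ and $\psi'(y)=\max\{1-y/\eta,\ p_0\}$ for $y\ge0$. Let $\Psi(x)=\exp\big(n\psi(n^{-1}\ln x)\big)$ and $\Psi(0)=0$. The function $\Psi$ is increasing and $\Psi(x)/x$ is nonincreasing, so $\Psi$ is subadditive. Also $\Psi(x)\le x$, with equality for $x\le1$, and
\begin{equation}\label{psiupper}
\Psi(x)\le e^{\eta n/2}x^{p_0}\qquad\text{for }x\ge1.
\end{equation}
Let $x>0$ and $p=\psi'(n^{-1}\ln x)\in[p_0,1]$. Since $\psi'$ is $1/\eta$-Lipschitz and at least $p_0$,
\begin{equation}\label{psilower}
\Psi(x\xi)\ge\Psi(x)\,\xi^pe^{-nb^2/(2\eta)}\ \text{ if }|\ln\xi|\le nb,
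\qquad
\Psi(x\xi)\ge\Psi(x)\,\xi^{p_0}\ \text{ if }\xi\ge1.
\end{equation}

\paragraph{One step.}
Let $F=\Psi\circ f$ and $\Gamma'=\Gamma e^{nb^2/(2\eta)}$. We claim that for every $a$,
\begin{equation}\label{softstep}
F(a+z/N)\le\Gamma'\,P_{(1-\eta)/N}F(a)+e^{-np_0b/4}\,P_{\kappa/N}F(a).
\end{equation}
We may assume that $x=f(a+z/N)$ is positive. Take $p$ as in \eqref{psilower}, and set
\[
\xi=f\big(a+\sqrt{(1-\eta)/N}\,G\big)/x,\qquad\xi'=f\big(a+\sqrt{\kappa/N}\,G\big)/x.
\]
By \eqref{step}, $\E[\xi^p]\ge3/\Gamma$. For $N$ large we have $p_0b\ge2/N$, so the event $\{\xi<e^{-nb}\}$ contributes at most $1/\Gamma$ to this mean. Hence one of the events $\{|\ln\xi|\le nb\}$ and $\{\xi>e^{nb}\}$ contributes at least $1/\Gamma$.

In the first case, \eqref{psilower} gives $P_{(1-\eta)/N}F(a)\ge\Psi(x)/\Gamma'$.

In the second case, $\E[\xi^2]\ge e^{nb}/\Gamma\ge e^{3nb/4}$. Apply Lemma~\ref{lem:hyper} with exponents $p_0$ and $2$, and with its parameter $\eta$ equal to $1/2$. For $c$ small and $n$ large,
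\[
\E[(\xi')^{p_0}]\ge B^{-2}\big(\E[\xi^2]\big)^{p_0/2}\ge B^{-2}e^{3np_0b/8}\ge1+e^{np_0b/4}.
\]
The event $\{\xi'<1\}$ contributes at most $1$ to the left side. So \eqref{psilower} gives $P_{\kappa/N}F(a)\ge\Psi(x)e^{np_0b/4}$. This proves \eqref{softstep} in both cases.

\paragraph{Iteration.}
The right side of \eqref{softstep} is a positive convolution operator applied to $F$. For $N$ large, $(\Gamma')^N=\exp\big(r+12\eta n+nN^{-1/3}/(2\eta)\big)\le e^{r+13\eta n}$. Iterating $N$ times,
\[
1=F(z)\le e^{r+13\eta n}\sum_{j=0}^N\binom Nje^{-jnp_0b/4}P_{\tau_j}F(0),
\qquad\tau_j=\frac{(1-\eta)(N-j)+\kappa j}N\le\kappa.
\]
By $F\le f$ and \eqref{growth}, the terms with $j>\eta N/\kappa$ contribute at most
\[
2^N\exp\Big(2n+2Kn(1+\kappa)-\frac{\eta p_0N^{1/3}}{4\kappa}\,n\Big),
\]
which is at most $1/2$ for $N$ and then $n$ large. For the other terms $\tau_j\le1$. Lemma~\ref{lem:mean} gives $F\le BP_{1-\tau_j}F$, and so $P_{\tau_j}F(0)\le B\,\E[F(G)]$. Consequently,
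\[
\E[F(G)]\ge\frac{e^{-r-13\eta n}}{2^{N+1}B}\ge e^{-r-14\eta n}.
\]

\paragraph{Conclusion.}
Where $f\le e^{14Kn}$, inequality \eqref{psiupper} and the choice of $p_0$ give $F\le e^{\eta n}\min\{f,1\}$. Elsewhere, $F\le e^{\eta n/2}f^{1/2}\le e^{\eta n/2-7Kn}f$. By \eqref{growth}, this second region contributes at most $e^{-2n}$ to $\E[F(G)]$. Since $r+14\eta n\le1.7n$, for large $n$ we obtain
\[
\E[\min\{f(G),1\}]\ge e^{-\eta n}\big(e^{-r-14\eta n}-e^{-2n}\big)\ge e^{-r-\eps n}.\qedhere
\]
\end{proof}

\section{Technical results}\label{sec:tech}

\subsection{Mean-value and hypercontractive inequalities}

Bounds for a sparse exponential sum in terms of its local mean square are classical in one variable; see \citet{erdelyi} and the references there. The first lemma is a finite-sample form of a trace argument that appears in \citet[Section~3.2]{zou}.

\begin{lemma}\label{lem:mean}
Let $w$ be an $H$-sum and $f=w^2$. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing and subadditive, and let $\xi$ be a centered Gaussian vector. Then $\Psi(f(a))\le B\,\E[\Psi(f(a+\xi))]$ for all $a\in\R^d$.
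\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_{2H}$ be independent copies of $\xi/\sqrt2$. The matrix $U_{ij}=w(a+\xi_i-\xi_j)$ has rank at most $H$, so $(\tr U)^2\le H\|U\|_F^2$. This reads
\[
4H^2f(a)\le H\Big(2Hf(a)+\sum_{i\ne j}f(a+\xi_i-\xi_j)\Big),
\]
and implies $f(a)\le\sum_{i\ne j}f(a+\xi_i-\xi_j)$. Apply $\Psi$ and take expectations. There are fewer than $B$ terms, and each $\xi_i-\xi_j$ has the law of $\xi$.
\end{proof}

In our notation, the hypercontractive inequality of \citet{nelson} states that for $g\ge0$, $1<p\le p'<\infty$ and $0<\tau\le\tau'$,
\begin{equation}\label{nelson}
M_{p',\tau}(P_{\tau'-\tau}g)\le M_{p,\tau'}g\qquad\text{whenever }\tau(p'-1)\le\tau'(p-1).
\end{equation}
For log-subharmonic functions, it improves to ``strong'' hypercontractivity \citep{janson,graczyk}, as one sees by applying it to small powers. Lemma~\ref{lem:mean} allows the same device for squares of $H$-sums.

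\begin{lemma}\label{lem:hyper}
Let $w$ be an $H$-sum and $f=w^2$. Let $0<p\le1$, $p'\ge p$, $\eta\in(0,1)$ and $\tau>0$. Then
\[
M_{p',\tau}f\le B^{1/(\eta p)}M_{p,\tau'}f\qquad\text{whenever }\tau'\ge\tau\,\frac{p'/p-\eta}{1-\eta}.
\]
\end{lemma}

\begin{proof}
Let $g=f^{\eta p}$. Lemma~\ref{lem:mean} gives $g\le BP_{\tau'-\tau}g$. By \eqref{nelson}, with exponents $1/\eta$ and $p'/(\eta p)$,
\[
(M_{p',\tau}f)^{\eta p}=M_{p'/(\eta p),\tau}\,g\le B\,M_{1/\eta,\tau'}\,g=B\,(M_{p,\tau'}f)^{\eta p}.\qedhere
\]
\end{proof}

\subsection{A Harnack inequality in a random direction}

The dimension of the subspaces enters here, through a count of Hermite polynomials. A related count of spherical harmonics is used by \citet{amsel}. We apply the count to many short steps, which is what gives the sharp constant.

\begin{lemma}\label{lem:harnack}
Let $E_1,\dots,E_H\subset\R^d$ have dimension at most $r$, where $r\ge1$. Let $\eta\in(0,1/10]$, $N\ge2$ and $\delta\in(0,1)$. There is a set $\Omega$ with $\gamma(\Omega)\ge1-\delta$ such that
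\[
f(a+z/N)^p\le(B/\delta)^{3/\eta^2}\,e^{(1+11\eta)r/N}\,P_{(1-\eta)/N}(f^p)(a)
\]
for all $z\in\Omega$, $a\in\R^d$ and $p\in(0,1]$, and all $f=w^2$ with $w$ an $H$-sum such that $q_h\in E_h$.
\end{lemma}

\begin{proof}
We may take $r$ to be an integer. Put $\theta=(1+5\eta)/(1-\eta)$ and $t=\sqrt{\theta\eta/N}$, so that $t^2\le\eta$.

\paragraph{Counting Hermite polynomials.}
Let $\mathcal H_j\subset L^2(\gamma)$ be the sum, over all pairs $(h,h')$, of the spaces of Hermite polynomials of degree $j$ on $E_h+E_{h'}$. Then $\dim\mathcal H_j\le H^2\binom{2r+j-1}j$. Choose an orthonormal basis $(\varphi_{ji})_i$ of $\mathcal H_j$, and let
\[
\Lambda(z)^2=\sum_{j\ge0}t^{2j}\sum_i\varphi_{ji}(z)^2,\qquad\text{so that}\qquad\E[\Lambda(G)^2]\le H^2(1-t^2)^{-2r}.
\]
Set $\Lambda_0=H\delta^{-1/2}(1-t^2)^{-r}$ and $\Omega=\{\Lambda\le\Lambda_0\}$. By Markov's inequality, $\gamma(\Omega)\ge1-\delta$.

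Let $g$ be a finite combination of exponentials with frequencies in $\bigcup_{h,h'}(E_h+E_{h'})$. The generating function of the Hermite polynomials shows that its Hermite components $g_j$ lie in $\mathcal H_j$, and that $P_{1-t^2}g(tz)=\sum_jt^jg_j(z)$ for every $z$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{hermite}
|P_{1-t^2}g(tz)|\le\Lambda_0\|g\|_{L^2(\gamma)}\qquad\text{for }z\in\Omega.
\end{equation}

\paragraph{One short step.}
Fix $z\in\Omega$ and $s\ge\tau>0$. Put $s_0=s-\tau(1-t^2)>0$ and $p'=1+\tau/(s_0+\tau)$. Translation, dilation and Gaussian smoothing preserve the class of functions allowed in \eqref{hermite}, and $f$ belongs to it. We can therefore take $g(y)=P_{s_0}f(a+\sqrt\tau\,y)$. Using \eqref{hermite}, then \eqref{nelson}, then Lemma~\ref{lem:hyper} with exponents $1$ and $p'$,
\begin{equation}\label{short}
\begin{aligned}
P_sf(a+t\sqrt\tau\,z)&\le\Lambda_0\,M_{2,\tau}(P_{s_0}f)(a)\le\Lambda_0\,M_{p',s_0+\tau}f(a)\\
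&\le\Lambda_0B^{1/\eta}\,P_{s+\tau t^2+\tau/(1-\eta)}f(a).
\end{aligned}
\end{equation}
The last step uses $(s_0+\tau)(p'-\eta)/(1-\eta)=s+\tau t^2+\tau/(1-\eta)$.

\paragraph{Chaining.}
Let $J=\lceil1/(\eta p)\rceil$, and define $\tau$ by $Jt\sqrt\tau=1/N$. Then $J\tau=1/(NJ\theta\eta)\le p/(N\theta)$. Lemma~\ref{lem:mean} gives $f\le BP_\tau f$. Applying \eqref{short} $J$ times, starting from $s=\tau$,
\[
f(a+z/N)\le B\big(\Lambda_0B^{1/\eta}\big)^JP_{s_*}f(a),\qquad s_*=J\tau\Big(\frac1J+t^2+\frac1{1-\eta}\Big).
\]
Since $1/J\le\eta$, $t^2\le\eta$ and $\eta\le1/10$,
\[
\frac{s_*}{p(1-\eta)}\le\frac1{N\theta}\cdot\frac{2\eta+1/(1-\eta)}{1-\eta}\le\frac{1+5\eta}{N\theta}=\frac{1-\eta}N.
\]
So Lemma~\ref{lem:hyper}, with exponents $p$ and $1$, gives $P_{s_*}f\le B^{1/(\eta p)}M_{p,(1-\eta)/N}f$. Raise the resulting bound to the power $p$ and use $pJ\le1+1/\eta$:
\[
f(a+z/N)^p\le B^{(1+1/\eta)^2}\Lambda_0^{1+1/\eta}\,P_{(1-\eta)/N}(f^p)(a).
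\]
Finally, $B^{(1+1/\eta)^2}(H\delta^{-1/2})^{1+1/\eta}\le(B/\delta)^{3/\eta^2}$, and
\[
\Big(1+\frac1\eta\Big)\ln\frac1{1-t^2}\le\frac{1+\eta}\eta\cdot\frac{t^2}{1-\eta}=\frac{(1+\eta)(1+5\eta)}{N(1-\eta)^2}\le\frac{1+11\eta}N.\qedhere
\]
\end{proof}

\subsection{From the Gaussian measure to the prompt}

\begin{lemma}\label{lem:vc}
Let $\mathcal V$ be a vector space of continuous real functions on $\R^d$ of dimension at most $H$, and let $D$ be a Borel set. Let $G_1,\dots,G_M$ be independent with law $\gamma$, where $M\ge4$. With probability at least $1-1/M$, every $w\in\mathcal V$ satisfies
\[
\sum_{k:\ G_k\in D}w(G_k)^2\ge\frac M2\int_D\min\{w^2,1\}\,d\gamma-24H\ln M.
\]
\end{lemma}

\begin{proof}
The class $\mathcal C$ of sets $\{w>1\}\cap D$, $w\in\mathcal V$, has VC dimension at most $H$ \citep{dudley}. Let $\hat\gamma$ be the empirical measure of the sample. Vapnik's relative deviation inequality \citep{anthony}, with Sauer's lemma, states that
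\[
\Prob\Big(\exists\,U\in\mathcal C:\ \gamma(U)-\hat\gamma(U)>t\sqrt{\gamma(U)}\Big)\le4(2M+1)^He^{-Mt^2/4}.
\]
For $Mt^2=24H\ln M$, the right side is at most $1/M$. Outside this event, $\hat\gamma(U)\ge\gamma(U)/2-t^2/2$ for all $U\in\mathcal C$. Apply this to $\{w>\sqrt s\}\cap D$ and $\{-w>\sqrt s\}\cap D$, add the two inequalities, and integrate over $s\in(0,1)$.
\end{proof}

\end{document}
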